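# Which Kernel Shapes Can Be Optimal at a Fixed Sample Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Watson and Leadbetter (1963) found the kernel that minimizes mean integrated squared error for a given density and sample size. Trosset (1991) raised the inverse problem of deciding whether a given probability kernel arises in this way. The present paper solves that problem for compactly supported $C^2$ probability kernels on the line: such a kernel is optimal for some density and sample size if and only if it is positive definite.

Dimension enters through the random walk whose steps are drawn from the kernel. In dimensions one and two, every continuous, compactly supported, radial, positive definite probability kernel is admissible at all large sample sizes. In every dimension $d\ge3$, there is a smooth kernel of this type that at each sample size is beaten, for all square-integrable densities at once, by another (possibly signed) kernel.

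These results rest on characterizations of the kernels that are admissible at a fixed sample size $n$. It is also shown that, at every $n$, the Normal kernel is exactly optimal for some density, whereas the Epanechnikov kernel is uniformly beaten by another probability kernel. The largest such uniform saving is of exact order $n^{-4/(d+4)}$ times the variance term.

**Keywords:** Density estimation, kernel shape, admissibility, recurrence, complete positivity.

## 1 Introduction

Let $\mathcal P$ be the set of square-integrable probability densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be independent with density $f\in\mathcal P$. A real kernel $K\in L^2$ determines an estimate and a risk,

$$\hat f_n(x):=\frac1n\sum_{i=1}^nK(x-X_i),\qquad J_n(K;f):=E\|\hat f_n-f\|^2, \tag{1.1}$$

where $\|\cdot\|$ is the $L^2$ norm. Any bandwidth is absorbed into $K$. Members of $\mathcal P$ will be called probability kernels.

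Whittle (1958) chose linear density estimators by averaging squared error over a prior distribution for $f$. Watson and Leadbetter (1963) minimized $J_n(\cdot\,;f)$ over $L^2$ for a single $f$. Epanechnikov (1969) minimized an asymptotic approximation over probability kernels and obtained the parabola that bears his name.

Trosset (1991) returned to fixed $n$ and studied the minimization over probability kernels, using a Sobolev version of the criterion. Along the way he asked when the constraints are unnecessary. He observed that an even probability kernel $K$ is the Watson–Leadbetter kernel of $f$ if $f*\bar f=g_n$, where $\bar f(x):=f(-x)$ and

$$g_n:=(1-r)\sum_{j\ge1}r^{j-1}K^{*j},\qquad r:=\frac{n-1}n . \tag{1.2}$$

He left open how to decide whether such an $f$ exists.

The question is closely tied to admissibility. Let $\mathcal K$ be either $L^2$ or $\mathcal P$. We call $K\in\mathcal K$ *admissible in $\mathcal K$ at $n$* if no other $L\in\mathcal K$ satisfies $J_n(L;f)\le J_n(K;f)$ for all $f\in\mathcal P$. If there is such an $L$, then $(K+L)/2$ lowers the risk by at least $\|L-K\|^2/4n$ for every $f$. In particular, an inadmissible kernel is optimal for no density. These comparisons are preserved when both kernels are rescaled by the same nonrandom bandwidth matrix, so admissibility is a property of shape.

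The closest earlier work is that of Cline (1988), who required one competitor to do as well for all densities and *all sample sizes*. In that sense, he proved, the admissible kernels are those whose Fourier transforms take values in $[0,1]$. The Epanechnikov kernel fails his test, but the competitor that defeats it takes negative values; see also Tsybakov (2009). Since the statistician knows $n$, it is natural to let the competitor depend on it. Doing so changes the answer.

Sections 2 and 3 characterize admissibility at fixed $n$ in $L^2$ and in $\mathcal P$. Section 3 also shows that the Epanechnikov kernel is inadmissible at every $n$ even in $\mathcal P$, and finds the exact order of the possible improvement.

Section 4 contains the main results. It solves Trosset's problem for compactly supported $C^2$ probability kernels on the line. It then shows that, for continuous, compactly supported, radial probability kernels, Cline's condition guarantees admissibility in $L^2$ at some sample size if and only if $d\le2$.

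We use the criterion (1.1) throughout and do not rely on Trosset's theorems.

## 2 The Unconstrained Problem

Write $\Phi_u(t):=\int e^{it\cdot x}u(x)\,dx$, and normalize $dt$ so that Parseval's formula has no constant. We call $u$ positive definite if $\Phi_u\ge0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Expanding (1.1) gives $nJ_n(K;f)=n\|f\|^2+Q(K,f*\bar f)$, where

$$Q(K,g):=\|K\|^2+(n-1)\langle K*g,K\rangle-2n\langle K,g\rangle . \tag{2.1}$$

Call $f*\bar f$, with $f\in\mathcal P$, an *autocorrelation*, and let $\mathcal G$ be the closed convex hull in $L^2$ of all autocorrelations. Its elements represent priors on $f$, as in Whittle's approach, and their limits. We need three elementary facts.

* Every $g\in\mathcal G$ is even and nonnegative, with $\int g\le1$ and $0\le\Phi_g\le1$. Dilating $f$ shows that $0\in\mathcal G$.
* For each $K\in L^2$, the map $Q(K,\cdot)$ is affine and weakly continuous on $\mathcal G$. For the middle term of (2.1), this holds because $|\Phi_K|^2$ is integrable and the $\Phi_g$ are uniformly bounded.
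* Suppose that $g\in L^2$ has integral one and is a mixture, with nonnegative weights, of functions $F*\bar F$ with $0\le F\in L^1\cap L^2$. Then $g\in\mathcal G$. Indeed, normalizing each $F$ exhibits $g$ as a probability mixture of autocorrelations, so no continuous linear functional separates it from $\mathcal G$.

Given $K$ and $g\in\mathcal G$, put

$$h:=ng-(n-1)K*g . \tag{2.2}$$

The gradient of $Q(\cdot,g)$ at $K$ is $2(K-h)$, and

$$Q(L,g)-Q(K,g)\ge2\langle K-h,L-K\rangle+\|L-K\|^2 . \tag{2.3}$$

Hence $Q(\cdot,g)$ has exactly one minimizer on each nonempty closed convex set. The minimizer is even if the set is invariant under reflection.

The following is a complete class argument in the manner of Wald (1950).

**Lemma 2.1** *Let $S$ be a closed convex subset of $L^2$ containing $\mathcal G$, and let $K\in S$. There exists $g^*\in\mathcal G$ such that the minimizer $L^*$ of $Q(\cdot,g^*)$ on $S$ satisfies $Q(L^*,g)\le Q(K,g)$ for all $g\in\mathcal G$.*

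**Proof.** Put $T(L,g):=Q(L,g)-Q(K,g)$ and $D(g):=\min_{L\in S}T(L,g)\le0$. As an infimum of weakly continuous functions, $D$ is weakly upper semicontinuous. The choice $L=g$ gives

$$D(g)\le-n\|g\|^2+2n\|K\|\,\|g\| ,$$

so $D$ attains its maximum on $\mathcal G$ at some $g^*$.

Fix $g\in\mathcal G$ and $0<\theta<1$, and let $L_\theta$ be the minimizer for $(1-\theta)g^*+\theta g$. By maximality and (2.3),

$$D(g^*)\ge(1-\theta)\big[D(g^*)+\|L_\theta-L^*\|^2\big]+\theta\,T(L_\theta,g).$$

Therefore

$$0\le(1-\theta)\|L_\theta-L^*\|^2\le\theta\,[D(g^*)-T(L_\theta,g)]\le\theta\,[D(g^*)-D(g)] .$$

Thus $L_\theta\to L^*$ as $\theta\to0$, and $T(L^*,g)\le D(g^*)\le0$. □

**Theorem 2.1** *A kernel $K$ is admissible in $L^2$ at $n$ if and only if*

$$K=ng-(n-1)K*g\qquad\text{for some }g\in\mathcal G. \tag{2.4}$$

*For $K\in\mathcal P$, this holds if and only if the function $g_n$ in (1.2) belongs to $\mathcal G$.*

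**Proof.** Equation (2.4) says that $K$ is the unique minimizer of $Q(\cdot,g)$. A kernel $L$ that does as well as $K$ for all $f$ satisfies $Q(L,\cdot)\le Q(K,\cdot)$ on all of $\mathcal G$, so (2.4) forces $L=K$.

Conversely, if $K$ is admissible, then Lemma 2.1 with $S=L^2$ gives $L^*=K$.

For $K\in\mathcal P$, convolution with $rK$ has norm less than one on $L^2$. Hence (1.2) is the only solution $g$ of the equation in (2.4). □

One consequence is that a kernel with $1-\Phi_K(t)=o(|t|^2)$ at the origin is inadmissible in $L^2$ at every $n$. For (2.4) would give $1-\Phi_g(t)=o(|t|^2)$, making $g$ a density with zero variance. This covers the sinc kernel and the usual kernels of higher order.

Different sample sizes are linked by the infinite divisibility of compound geometric laws (Feller, 1971).

**Lemma 2.2** *Let $K\in\mathcal P$ be even and let $m>n$. There is an even probability measure $\pi$ such that replacing $(n,g)$ by $(m,g*\pi*\pi)$ leaves (2.2) unchanged. The map $g\mapsto g*\pi*\pi$ preserves both $\mathcal G$ and the set of autocorrelations.*

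**Proof.** With $s:=(m-1)/m>r$,

$$\frac{n-(n-1)\Phi_K}{m-(m-1)\Phi_K}=\exp\Big\{\sum_{j\ge1}\frac{s^j-r^j}{j}\,(\Phi_K^j-1)\Big\}.$$

Halving the exponent gives the characteristic function of an even compound Poisson law $\pi$, which has the first property. The stated map is linear and continuous, and it takes the autocorrelation of $f$ to that of $f*\pi$. □

**Corollary 2.1** *If $K=q*\bar q$ with $q\in\mathcal P$, then at every $n$ the kernel $K$ is optimal in $L^2$, and hence in $\mathcal P$, for the density*

$$f=(1-r)^{1/2}\sum_{j\ge0}\beta_jr^j\,q*K^{*j},\qquad\beta_j:=4^{-j}\binom{2j}{j}. \tag{2.5}$$

**Proof.** Since $\sum\beta_jz^j=(1-z)^{-1/2}$, we have $f\in\mathcal P$ and $|\Phi_f|^2=(1-r)\Phi_K/(1-r\Phi_K)=\Phi_{g_n}$. □

The Normal, triangular, double exponential and Cauchy kernels are all of this form.

## 3 The Constrained Problem

We now allow only probability kernels as competitors. Write $u_+:=\max(u,0)$ and $u_-:=\max(-u,0)$.

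**Theorem 3.1** *A probability kernel $K$ is admissible in $\mathcal P$ at $n$ if and only if*

$$K=\big(\lambda+ng-(n-1)K*g\big)_+\qquad\text{for some }g\in\mathcal G\text{ and }\lambda\le0. \tag{3.1}$$

*If $K>0$ almost everywhere, then admissibility in $\mathcal P$ and in $L^2$ are equivalent.*

**Proof.** Assume (3.1). For $L\in\mathcal P$,

$$\langle K-h,L-K\rangle=\langle(\lambda+h)_-,L\rangle\ge0 .$$

By (2.3), $K$ is the unique minimizer of $Q(\cdot,g)$ on $\mathcal P$, and is therefore admissible.

Conversely, let $K$ be admissible. Since $\mathcal P$ is not closed in $L^2$, we apply Lemma 2.1 to $S:=\{L\in L^2:L\ge0,\ \int L\le1\}$. Suppose that $L^*\ne K$. Then $M:=(K+L^*)/2$ satisfies

$$Q(M,g)\le Q(K,g)-\|K-L^*\|^2/4\qquad\forall\ g\in\mathcal G .$$

Restore any missing mass by adding to $M$ a function $v\ge0$ of arbitrarily small $L^2$ norm. Because $\langle v,g\rangle\ge0$, this increases $Q$ by at most $n(2\|M\|\,\|v\|+\|v\|^2)$, uniformly in $g$. Thus $M+v\in\mathcal P$ beats $K$, a contradiction.

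Hence $K=L^*$. With $g=g^*$, we have $\langle K-h,L\rangle\ge\lambda:=\langle K-h,K\rangle$ for all $L\in S$. The choice $L=0$ gives $\lambda\le0$. Letting $L$ range over $\mathcal P$ gives $K-h\ge\lambda$ almost everywhere, and the definition of $\lambda$ then forces equality where $K>0$. This is (3.1).

If $K>0$ almost everywhere, then the constant $\lambda=K-h$ belongs to $L^2$ and so vanishes. □

By Lemma 2.2, a probability kernel that is admissible at $n$, in either sense, remains so at all larger sample sizes. In each sense it therefore has a critical sample size, possibly infinite, below which it is inadmissible and from which it is admissible. For several familiar shapes the critical size is infinite.

**Corollary 3.1** *A probability kernel that agrees with a polynomial near the origin is inadmissible in $\mathcal P$ at every $n$.*

**Proof.** Assume (3.1). Then $K$ is even, $\Phi_h\ge0$, and $h\le K-\lambda$ is bounded above near the origin. Integrate $h$ against compactly supported autocorrelations shrinking to the origin. Fatou's lemma shows that $\Phi_h$ is integrable, so $h$ is continuous, is largest at the origin, and vanishes at infinity.

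Since $K\ne0$, we have $\lambda+h(0)>0$, and so $h$ agrees with a polynomial near the origin. A characteristic function that is analytic near zero is analytic on the whole real line (Lukacs, 1970, Chapter 7). Applying this on each line through the origin shows that $h$ is a polynomial. Hence $h=0$, contradicting $\lambda+h(0)>0$. □

This includes the uniform, quartic and Epanechnikov kernels. For the last of these we can say how much is lost.

**Theorem 3.2** *Let $K(x)=\kappa(1-|x|^2)_+$ be the Epanechnikov kernel on $\mathbb R^d$, and put*

$$\Gamma_n:=\sup_{L\in\mathcal P}\ \inf_{f\in\mathcal P}\ n\,[J_n(K;f)-J_n(L;f)] .$$

*Then $c\,n^{-4/(d+4)}\le\Gamma_n\le C\,n^{-4/(d+4)}$ for all $n\ge1$, with constants depending only on $d$. The lower bound is achieved by a radial probability kernel that is supported on the unit ball and is concave there.*

**Proof.** Let $\rho$ be a smooth radial autocorrelation supported in $|x|\le1/2$. For $0<\eta\le1$, put

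$$p:=\Delta^2\rho+\eta^2\Delta\rho,\qquad L:=K+\epsilon p,$$

where $\Delta$ is the Laplacian. Then

$$\int p=0,\qquad\langle K,p\rangle=-2d\kappa\eta^2,\qquad\Phi_p=|t|^2(|t|^2-\eta^2)\Phi_\rho .$$

For $\epsilon>0$ below a bound independent of $\eta$, $L$ is a probability kernel with the stated properties. By (2.1),

$$Q(L,g)-Q(K,g)=\|L\|^2-\|K\|^2-\epsilon\int\Phi_g\Phi_p\,[2+(n-1)(2-\Phi_K-\Phi_L)]\,dt .$$

The integrand is nonnegative for $|t|\ge\eta$. For $|t|<\eta$ we have $|\Phi_p|\le\eta^4$, $\Phi_g\le1$ and $2-\Phi_K-\Phi_L\le\eta^2$. Consequently, for all $g\in\mathcal G$,

$$Q(L,g)-Q(K,g)\le-4d\kappa\epsilon\eta^2+C\epsilon^2+C\epsilon\eta^{d+4}(2+n\eta^2).$$

Take $\eta=\alpha n^{-1/(d+4)}$ and $\epsilon=\alpha\eta^2$, with $\alpha>0$ small and depending only on $d$. Each of the last two terms is then at most $d\kappa\epsilon\eta^2$. This proves the lower bound.

Since $0\in\mathcal G$, we always have $\Gamma_n\le\|K\|^2$. It therefore suffices to prove the upper bound for large $n$. Let $f$ be Normal, with $g=f*\bar f$ and $\Phi_g=e^{-s^2|t|^2}$. Then $\Phi_h=\Phi_g[1+(n-1)(1-\Phi_K)]$ is radial. As $1-\Phi_K\asymp\min(1,|t|^2)$,

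$$\int|t|^j\Phi_h\,dt\asymp s^{-d-j}\,[1+(n-1)s^{-2}]\qquad(s\ge1,\ j=2,4).$$

By continuity we may choose $s\asymp n^{1/(d+4)}$ so that $\int|t|^2\Phi_h\,dt=2d\kappa$. The function

$$\gamma(x):=h(0)-h(x)=\int(1-\cos t\cdot x)\,\Phi_h\,dt$$

then satisfies

$$\kappa|x|^2-Cs^{-2}|x|^4\le\gamma(x)\le\kappa|x|^2,\qquad\gamma(x)\ge c\min(|x|^2,s^2).$$

The first two inequalities come from the Taylor bounds for the cosine. The third comes from restricting the integral to $|t|\le1/s$, where $\Phi_h\ge cn|t|^2$.

Put $u:=\kappa-\gamma$. For large $n$, $u$ is nonnegative on the unit ball and negative outside a fixed larger ball, and $\|u_+-K\|\le Cs^{-2}$. Since $u-h$ is constant, (2.3) gives, for every $L\in\mathcal P$,

$$Q(L,g)-Q(K,g)\ge2\langle K-u_+,L-K\rangle+2\langle u_-,L\rangle+\|L-K\|^2\ge-\|K-u_+\|^2 .$$

Thus $\Gamma_n\le Cs^{-4}$. □

Because $\Gamma_n\to0$, no single probability kernel $L\ne K$ does as well as $K$ for all $f$ and all $n$. Otherwise $(K+L)/2$ would give $\Gamma_n\ge\|L-K\|^2/4$. The improvement must depend on the sample size.

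## 4 Properties of Positive Definite Kernels

Equation (2.4) gives $\Phi_K=n\Phi_g/[1+(n-1)\Phi_g]$. A kernel that is optimal in $L^2$, or merely admissible in $L^2$, is therefore positive definite. This section concerns the converse. Let $S_j$ be the random walk with step density $K$, so that $S_j$ has density $K^{*j}$.

We begin with Trosset's problem on the line. We use the theorem of Boas and Kac (1945) in its real form (Ehm, Gneiting and Richards, 2004): a real, continuous, compactly supported, positive definite function on $\mathbb R$ equals $q*\bar q$ for some real, compactly supported $q\in L^2$. The root $q$ may change sign, so it is not clear that (2.5) defines a density.

**Theorem 4.1** *Let $K$ be a compactly supported probability kernel of class $C^2$ on $\mathbb R$. The following are equivalent.*

(i) *$K$ is optimal in $L^2$ for some $f\in\mathcal P$ at some $n$.*

(ii) *At every sufficiently large $n$, $K$ is optimal in $L^2$ for some $f\in\mathcal P$.*

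(iii) *$K$ is positive definite.*

**Proof.** Only (iii) ⇒ (ii) needs proof. Write $K=q*\bar q$ as above, with the sign chosen so that $\int q=1$. Both $K$ and $-K''$ are continuous and positive definite, so $\int(1+t^2)\Phi_K\,dt<\infty$. By the Cauchy–Schwarz inequality, $|\Phi_q|=\Phi_K^{1/2}$ is integrable, and hence $q$ is bounded.

The function $f$ in (2.5) is thus bounded and integrable, has integral one, and satisfies $f*\bar f=g_n$. We show that $f\ge0$ when $r$ is near one.

Put $v:=q-K$. It is bounded and compactly supported, with integral zero, so $|\Phi_v(t)|\le C|t|$. Moreover, $\Phi_K\le e^{-ct^2}$ for $|t|\le1$, and $\sup_{|t|\ge1}\Phi_K<1$. Hence

$$\|v*K^{*m}\|_\infty\le C\int|t|\,\Phi_K^m\,dt\le C/m .$$

Hoeffding's inequality for $S_m$ also gives $|v*K^{*m}(x)|\le Ce^{-cx^2/m}$. A weighted geometric mean of the two bounds yields

$$|v*K^{*m}(x)|\le Cm^{-3/4}e^{-cx^2/m}. \tag{4.1}$$

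By the local limit theorem for densities (Feller, 1971, Section XV.5), for all large $l$,

$$K^{*l}(x)\ge c\,l^{-1/2}\qquad\text{when }|x|\le l^{1/2}. \tag{4.2}$$

Let $m$ be large. Given $x$, apply (4.2) with $l=4^\nu m$, where $\nu\ge0$ is the least integer with $|x|\le2^\nu m^{1/2}$. Together with (4.1), this gives

$$|v*K^{*m}|\le\sum_\nu b_\nu K^{*(4^\nu m)},\qquad b_\nu:=Cm^{-1/4}\,2^\nu e^{-c4^\nu}.$$

Only finitely many $\nu$ are needed, because the left side has compact support. Fix $m$ so large that $\sum b_\nu\le1/4$, and put $s_\nu:=(4^\nu-1)m$. Convolving with $K^{*(j-m)}$, we obtain

$$q*K^{*j}\ge K^{*(j+1)}-\sum_\nu b_\nu K^{*(j+s_\nu)}\qquad\forall\ j\ge m. \tag{4.3}$$

Multiply (4.3) by $a_j:=\beta_jr^j$ and sum over $j\ge m$. For large $i$, the coefficient of $K^{*i}$ on the right is $a_{i-1}-\sum_\nu b_\nu a_{i-s_\nu}$. Since $\beta_j\sim(\pi j)^{-1/2}$, there are $i_0$ and $r_0<1$ such that $a_{i-s_\nu}\le2a_{i-1}$ for all $i\ge i_0$, all $r\ge r_0$ and each of the finitely many $\nu$. The coefficient is then at least $a_{i-1}/2$.

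The terms with $j<m$ or $i<i_0$ are finite in number, compactly supported, and bounded uniformly in $r$. Hence there is a bounded interval $I$, independent of $r$, such that

$$(1-r)^{-1/2}f\ge\frac12\sum_{i\ge i_0}\beta_{i-1}r^{i-1}K^{*i}-C\,1_I .$$

By (4.2), $\beta_{i-1}K^{*i}\ge c/i$ on $I$ for large $i$. The sum therefore tends to infinity uniformly on $I$ as $r\to1$, and $f\ge0$ for large $n$. □

In higher dimensions a single compactly supported root need not exist. We use instead a theorem of Rudin (1970): a radial, positive definite $C^\infty$ function with compact support in an open ball is a uniformly convergent sum $\sum_jq_j*\tilde q_j$. Here $\tilde q(x)$ is the complex conjugate of $q(-x)$, and the $q_j$ are smooth and supported in the ball of half the radius.

Recall that $S_j$ is recurrent if and only if $\sum_jP(|S_j|\le a)=\infty$ for every $a>0$. Centered walks with finite variance are recurrent when $d\le2$ (Chung and Fuchs, 1951).

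**Theorem 4.2** *Let $K=K'+K''$ be a probability kernel on $\mathbb R^d$, where $K'$ is continuous, compactly supported, radial and positive definite, and $K''$ is a nonnegative multiple of an autocorrelation. If $S_j$ is recurrent, then $K$ is admissible in $L^2$, and hence in $\mathcal P$, at all sufficiently large $n$.*

**Proof.** We must show that $g_n\in\mathcal G$. By Corollary 2.1 we may assume that $K'\ne0$. We first write the terms $j\ge2$ of (1.2) as mixtures of functions $F*\bar F$ with $F\ge0$. We then produce $K'$ by adding signed fluctuations to these $F$. Recurrence will leave enough room for the fluctuations.

*Step 1: the terms $j\ge2$.* Let $Y$ have density $K$, and put

$$F_i:=2^{-1/2}r^i\,[K^{*i}+K^{*i}(\cdot-Y)] .$$

Then $E[F_i*\bar F_i]=r^{2i}(K^{*2i}+K^{*(2i+1)})$. This is the convolution form of Kaykobad's (1987) factorization of diagonally dominant matrices. It follows that

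$$ng_n=K'+K''+\sum_{i\ge1}(r^{2i-1}-r^{2i})\,K^{*i}*K^{*i}+\sum_{i\ge1}E[F_i*\bar F_i]. \tag{4.4}$$

*Step 2: bounded roots.* Let $u:=K'*\rho$, where $\rho$ is any smooth radial autocorrelation supported in the unit ball. We claim that there are constants $A$ and $M_0$, independent of $\rho$, such that

$$u=M\,E[q*\bar q] \tag{4.5}$$

for some $M\le M_0$ and some random real function $q$ with $|q|\le1$ that vanishes outside $(-A/2,A/2)^d$.

By Rudin's theorem, $\Phi_u=\sum_j|\Phi_{q_j}|^2$, with the $q_j$ supported in a fixed ball. Choose a nonzero smooth real function $b$ supported in the unit ball. By Poisson summation, $\sum_{z\in\mathbb Z^d}|\Phi_b(t-z)|^2$ is constant, and we scale $b$ to make it one.

Let $q_{j,z}$ have Fourier transform $\Phi_{q_j}(t)\Phi_b(t-z)$. These functions are supported in a fixed ball, and $u=\sum_{j,z}q_{j,z}*\tilde q_{j,z}$. By Fourier inversion and the Cauchy–Schwarz inequality,

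$$\sum_{j,z}\|q_{j,z}\|_\infty^2\le\|\Phi_b\|_1\int\Phi_u(t)\sum_z|\Phi_b(t-z)|\,dt\le Cu(0)\le CK'(0).$$

Since $u$ is real, each $q_{j,z}$ may be replaced by its real and imaginary parts. Select one of these real functions with probability proportional to its squared supremum norm, and divide it by that norm. This gives (4.5).

*Step 3: room for fluctuations.* Partition $\mathbb R^d$ into the cubes $C_z:=Az+[-A/2,A/2)^d$, $z\in\mathbb Z^d$, and put $a_{i,z}:=2^{-1/2}\inf_{C_z}K^{*i}$. We claim that

$$\sum_{i\ge1}\sum_za_{i,z}^2=\infty. \tag{4.6}$$

The kernel $K$ is continuous and positive at the origin, so some power $K^{*m}$ has a positive lower bound on $[-A,A]^d$. Thus $a_{i+m,z}\ge cP(S_i\in C_z)$.

By symmetry, $S_{2i}$ is distributed as the difference of two independent copies of $S_i$. Two points within distance $A$ lie in equal or neighboring cubes, so

$$P(|S_{2i}|\le A)\le3^d\sum_zP(S_i\in C_z)^2 .$$

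Finally,

$$P(|S_{2i+2}|\le A)\ge P(|S_{2i+1}|\le A/2)\,P(|S_1|\le A/2).$$

Recurrence therefore implies $\sum_iP(|S_{2i}|\le A)=\infty$, which proves (4.6).

*Step 4: assembly.* Put $W:=\sum_ir^{2i}\sum_za_{i,z}^2$. It is finite because $\sum_za_{i,z}^2\le A^{-d}\|K\|^2$. By (4.6), $W\ge M_0$ for all $n$ beyond a bound independent of $\rho$. Fix such an $n$.

Take independent fair signs $\varepsilon_z$, with the signs, $q$ and $Y$ mutually independent, and define

$$v_i:=(M/W)^{1/2}\,r^i\sum_z\varepsilon_z\,a_{i,z}\,q(\cdot-Az).$$

The summands have disjoint supports, so $|v_i|\le F_i$ and $G_i:=F_i+v_i\ge0$. Averaging over the signs removes all cross terms, and (4.5) gives

$$\sum_iE[G_i*\bar G_i]=\sum_iE[F_i*\bar F_i]+u .$$

By (4.4), $g_n+(u-K')/n$ is therefore a mixture of functions $F*\bar F$ with $F\ge0$. It is square-integrable and has integral one, so it belongs to $\mathcal G$. As the support of $\rho$ shrinks to the origin, $u\to K'$ in $L^2$. Hence $g_n\in\mathcal G$. □

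The next theorem shows that the hypothesis of recurrence cannot be dropped.

**Theorem 4.3** *Let $d\ge3$. There is a smooth, compactly supported, radial, positive definite probability kernel $K_1$ with the following property. For every autocorrelation $K_0$, every sufficiently small $\theta>0$, and then every sufficiently large $R$, the positive definite probability kernel*

$$K:=\theta K_1+(1-\theta)K_R,\qquad K_R(x):=R^{-d}K_0(x/R),$$

*is inadmissible in $L^2$ at every $n$. If $K_0$ is Normal, then $K$ is also inadmissible in $\mathcal P$ at every $n$.*

**Proof.** We find a linear inequality that holds on $\mathcal G$ and fails for every $g_n$.

*Step 1: the inequality.* No $d+2$ points of $\mathbb R^d$ are at mutual distance one. By compactness, there is $0<\epsilon<1/4$ such that no $d+2$ points have all their distances in $[1-\epsilon,1+\epsilon]$. Define

$$p(x):=\begin{cases}-1,&1-\epsilon\le|x|\le1+\epsilon,\\ d,&\text{elsewhere in }|x|\le3,\\ 0,&|x|>3.\end{cases}$$

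We claim that

$$\langle p,g\rangle\ge0\qquad\forall\ g\in\mathcal G. \tag{4.7}$$

The argument is that of Motzkin and Straus (1965). Given $x_1,\dots,x_N$, minimize $\sum_{i,j}y_iy_j\,p(x_i-x_j)$ over probability vectors $y$, and take a minimizer with smallest support. Suppose that two of its support points had $p(x_i-x_j)=d=p(0)$. The form would then be affine under transfers of mass between them, and one could be removed without increasing it.

Any two support points are therefore at a distance that either lies in $[1-\epsilon,1+\epsilon]$ or exceeds $3$. Since $2+2\epsilon<3$, the support splits into groups, with distances of the first kind within groups and of the second kind between them. Each group has at most $d+1$ points, and so contributes

$$(d+1)\sum y_i^2-\Big(\sum y_i\Big)^2\ge0 .$$

The minimum is thus nonnegative. Apply this with equal weights to $N$ independent draws from $f$. Taking expectations gives $Nd+N(N-1)\langle p,f*\bar f\rangle\ge0$. Letting $N\to\infty$ proves (4.7) for autocorrelations, and hence on $\mathcal G$, since $p\in L^2$.

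*Step 2: the kernel $K_1$.* Let $\sigma$ be the uniform probability measure on the unit sphere, and let $w_0,\dots,w_d$ be the vertices of a regular simplex with unit edges. The average of $|\sum_je^{it\cdot w_j}|^2$ over all rotations of the simplex is $(d+1)(1+d\,\Phi_\sigma(t))$. This average is positive, because the sum has modulus at least $d-1$ when a facet is perpendicular to $t$.

Since $\Phi_\sigma$ is continuous and vanishes at infinity, there is $a>d$ with $1+a\Phi_\sigma\ge0$. Let $\rho$ be a smooth radial autocorrelation supported in $|x|\le\epsilon$, and put

$$K_1:=\frac{\rho+a\,\rho*\sigma}{1+a}.$$

This kernel has all the stated properties, and $\langle p,K_1\rangle=-(a-d)/(1+a)<0$.

*Step 3: transience.* The function $\Phi_{K_0}$ is nonnegative and integrable, and $1-\Phi_{K_0}\ge c\min(1,|t|^2)$. Because $d\ge3$,

$$B:=\sum_{m\ge1}\|K_0^{*m}\|_\infty=\int\frac{\Phi_{K_0}}{1-\Phi_{K_0}}\,dt<\infty .$$

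Let $U:=\sum_{l\ge0}\theta^lK_1^{*l}$, a measure of total mass $1/(1-\theta)$. Grouping terms by the number of factors $K_R$ gives

$$\sum_{j\ge0}K^{*j}=U+\sum_{m\ge1}(1-\theta)^m\,K_R^{*m}*U^{*(m+1)} .$$

The last sum is bounded pointwise by $BR^{-d}/(1-\theta)$. The terms of $U$ with $l\ge2$ have total mass $\theta^2/(1-\theta)$. Also,

$$0\le ng_n-\theta K_1\le\sum_{j\ge1}K^{*j}-\theta K_1 .$$

With $V$ the volume of the ball of radius $3$, we conclude that

$$\langle p,ng_n\rangle\le-\theta\,\frac{a-d}{1+a}+\frac{d\,(\theta^2+VBR^{-d})}{1-\theta}.$$

The right side does not depend on $n$, and it is negative if $\theta$ is small and $R$ is then large. By (4.7), $g_n\notin\mathcal G$ for every $n$. Theorem 2.1 gives inadmissibility in $L^2$. If $K_0$ is Normal, then $K>0$ everywhere, and Theorem 3.1 gives inadmissibility in $\mathcal P$. □

Take $K''=0$ in Theorem 4.2, and take $K_0$ smooth, radial and compactly supported in Theorem 4.3. This yields the following dichotomy.

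**Corollary 4.1** *Every continuous, compactly supported, radial, positive definite probability kernel on $\mathbb R^d$ is admissible in $L^2$ at some sample size if and only if $d\le2$.*

The kernels of Theorem 4.3 satisfy $0\le\Phi_K\le1$, so they are admissible in Cline's sense. Nevertheless, they are not the Watson–Leadbetter kernels of any density at any sample size.

## 5 Discussion

Corollary 4.1 recalls Brown's (1971) connection between recurrence and admissibility for a Normal mean, in which the boundary also falls between dimensions two and three. The mechanism here is different. The function $ng_n$ is a discounted Green function of the walk generated by the kernel. For the kernels of Theorem 4.2 it grows without bound, and its smooth part eventually absorbs the fine structure of the kernel. For those of Theorem 4.3 it stays bounded, and that structure can be detected at every sample size.

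Membership in $\mathcal G$ is a form of complete positivity. The gap between that property and positive definiteness was exploited for unit-distance problems by DeCorte, de Oliveira Filho and Vallentin (2022), and inequality (4.7) is in the same spirit.

For the choice of shape, the clearest consequence is the contrast between Corollary 2.1 and Theorem 3.2. The Normal kernel is asymptotically less efficient than the Epanechnikov kernel, yet it can never be uniformly improved. The Epanechnikov kernel always can be, without giving up nonnegativity, symmetry, unimodality or compact support. The saving is of second order, and we have not studied it for data-driven bandwidths.

Some questions remain open. In the plane we have proved admissibility, which amounts to optimality for a prior or a limit of priors, but not optimality for a single density. We have not determined the least smoothness needed in Theorem 4.1, nor whether radial symmetry can be removed from Theorem 4.2. The corresponding questions for Trosset's Sobolev criterion are not addressed here.
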